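# THE PRICE OF SEQUENTIAL TESTING IN Q-FUNCTION SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The optimal policy of a linear Markov decision process (MDP) can be certified without estimating the dynamics, by testing candidate Q-functions against their Bellman residuals. We determine how much evidence this discards. Residual tests remain correct on the larger class of Bellman-closed MDPs. On a fixed linear instance, we therefore compare the optimal sample-complexity constant $T_{\mathfrak B}$ of tests that are correct on that class with the constant $T_{\mathfrak L}$ of tests that may rely on linear dynamics. The answer depends on the convex hull of the features. If it is a simplex, then $T_{\mathfrak B}\le 2T_{\mathfrak L}$ under generative access and independent reward noise. For every other polytope, there are uniformly mixing instances with gap $\Delta$ on which $T_{\mathfrak L}=O(1/\Delta)$ along one trajectory, while $T_{\mathfrak B}=\Omega(1/\Delta^2)$ even under generative access. Squaring is the largest possible loss when mean rewards stay away from the ends of their range. With $d$ features, effective horizon $H$ and generative access, the worst value of $T_{\mathfrak B}$ among such instances with $T_{\mathfrak L}\le T$ is $\Theta(H\min\{d,H\}\,T^2)$ for large $T$.

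## 1 INTRODUCTION

We consider a learner that interacts with a discounted linear MDP until it can name the optimal policy with confidence $1-\delta$. As $\delta\to0$, the number of interactions required on a given instance grows like a constant times $\log(1/\delta)$. We ask how this constant changes when evidence is gathered in Q-function space instead of model space.

The question comes from TQS (Anonymous, 2026). That algorithm scores each candidate Q-function by its accumulated Bellman residuals, and stops when every candidate that disputes its recommendation has been rejected. Its evidence grows at a rate $\Gamma^\star$ that no sampling rule can improve for the same score. Its authors note that this does not identify $\Gamma^\star$ with the Kullback–Leibler lower bound.

Some slack is expected, because the score uses a worst-case noise scale. It is plausible that variance weights or sharper concentration would remove it. Least-squares model-based and model-free estimators coincide under linear features (Parr et al., 2008), and weighted value regression is nearly minimax optimal in linear MDPs (He et al., 2023).

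We show that no such refinement suffices. A residual test uses the linearity of $PV$ for value functions $V$. A linear MDP also makes the probability of each individual next state linear. These additional equations can express the probability of a random event through events that always or never occur, and the latter are much cheaper to verify.

We make three contributions. First, we identify the discarded evidence and a family of alternatives that residual tests cannot exclude quickly (§3). Second, we prove a dichotomy: under generative access the loss is at most a factor two on a simplex, and can be quadratic on every other feature polytope (Theorem 4). Third, we prove that the loss is at most quadratic and determine its worst-case dependence on dimension and horizon (Theorems 5 and 6). It follows that the rate of TQS is worst-case optimal among residual tests, up to a constant, when $d\ge H$.

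### 1.1 Related work

**Policy identification in linear MDPs.** Taupin et al. (2022) derive the change-of-measure lower bound that defines $T_{\mathfrak L}$, up to conventions on the model class, and bound it by $O(dH^4/\Delta^2)$. Al Marjani et al. (2021) introduce its single-trajectory form for tabular MDPs. The guarantees of PEDEL (Wagenmaker & Jamieson, 2022) also scale with inverse squared gaps. Faster rates are known when the Bellman targets have small variance (Zanette et al., 2019; Zhao et al., 2026). In Theorem 4, the targets of the competing actions have variance bounded away from zero, and the rate $1/\Delta$ is still attainable.

**Model-based and model-free separations.** Sun et al. (2019) prove an exponential separation in factored MDPs, against learners that observe states only through a value class. Tu & Recht (2019) and Cheikhi & Russo (2024) find dimension-dependent gaps for particular estimators in linear dynamical systems. The latter explain these gaps by observing that a value-based method implicitly works in a larger model class, and we adopt this viewpoint. Zanette et al. (2020) show that Bellman closure is strictly weaker than linear dynamics. To our knowledge, the instance-wise complexities of these two classes have not been separated, nor has their largest gap been determined. Our lower bounds cover every learner that is correct under Bellman closure, as well as learners that are model-free in the sense of Sun et al.

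**Feature geometry.** The simplex case is the anchor assumption, under which both approaches attain minimax rates (Yang & Wang, 2019; Wang et al., 2021). A linear transition kernel is also a measurement on a convex state space, in the sense of general probabilistic theories. There, simplices are characterized by the compatibility of all measurements (Plávala, 2016). Theorem 4 is a statistical analogue, although its proof does not use that result.

## 2 FORMAL SETTING

The state space $\mathcal S$ and the action sets are finite. Action sets may depend on the state, and $\mathcal X$ denotes the set of state-action pairs. An MDP $M$ assigns to each $x\in\mathcal X$ a law $M_x$ for the observation $(R,S')\in[-1,1]\times\mathcal S$, with mean reward $r(x)$ and transition law $P(\cdot\mid x)$. For $\gamma\in(0,1)$, write

$$H=\frac1{1-\gamma},\qquad V_Q(s)=\max_aQ(s,a),\qquad \mathcal TQ=r+\gamma PV_Q.$$

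The fixed point of $\mathcal T$ is $Q^\star$. A policy is optimal if it is greedy for $Q^\star$ at every state. Rewards are *independent* if $R$ and $S'$ are independent under every $M_x$, which includes deterministic rewards. *Sign rewards* are independent rewards with values in $\{-1,1\}$.

**Two model classes.** The known features $\phi:\mathcal X\to\mathbb R^d$ span $\mathbb R^d$. A function on $\mathcal X$ is *linear* if it equals $\phi^\top\theta$, and we identify it with the corresponding linear form on $\mathbb R^d$. Define

$$\mathfrak L=\{M:\ r\text{ and every }P(s'\mid\cdot)\text{ are linear}\},\qquad \mathfrak B=\{M:\ \mathcal TQ\text{ is linear for every linear }Q\}.$$

Thus $\mathfrak L\subseteq\mathfrak B$. The true instance $M$ always belongs to $\mathfrak L$. The constant function $\mathbf 1=\sum_{s'}P(s'\mid\cdot)$ is then linear, so the *feature polytope* $K=\operatorname{conv}\phi(\mathcal X)$ has dimension $d-1$. We assume that $M$ has a unique optimal policy $\pi^\star$ and that some state has at least two actions.

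**Definition 1** ($\delta$-correctness). *An algorithm with stopping time $\tau$ and recommendation $\hat\pi$ is $\delta$-correct on a class $\mathfrak C$ if $\mathbb P_{M'}(\tau<\infty,\ \hat\pi\text{ is not optimal in }M')\le\delta$ for every $M'\in\mathfrak C$.*

A test calibrated only through the conditional means of the targets $R+\gamma V_Q(S')$, for linear $Q$, is correct on $\mathfrak B$ whatever weights it uses. This includes TQS when its candidate set contains all linear functions bounded by $H$ (Anonymous, 2026, Proposition 6).

**Characteristic times.** Under *generative access*, the learner may query any pair, and $\Omega$ is the set of all distributions on $\mathcal X$. Under *trajectory access*, we assume that every stationary policy is irreducible, and $\Omega$ is the polytope of stationary state-action distributions.

Let $\mathrm{Alt}_{\mathfrak C}$ contain the models $M'\in\mathfrak C$ in which $\pi^\star$ is not optimal and $\mathrm{KL}_x:=\mathrm{KL}(M_x\|M'_x)$ is finite for every $x$. Set

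$$\Gamma_{\mathfrak C}(\omega)=\inf_{M'\in\mathrm{Alt}_{\mathfrak C}}\sum_x\omega(x)\mathrm{KL}_x,\qquad \frac1{T_{\mathfrak C}}=\sup_{\omega\in\Omega}\Gamma_{\mathfrak C}(\omega).$$

With $\|f\|_\omega^2=\sum_x\omega(x)f(x)^2$, the rate of TQS is

$$\frac1{T^\star}=\Gamma^\star=\sup_{\omega\in\Omega}\ \inf_{Q\text{ linear},\ \pi^\star\notin\mathrm{Greedy}(Q)}\frac{\|\mathcal TQ-Q\|_\omega^2}{2H^2}.$$

Restricting $Q$ to a compact candidate set, as TQS does, can only decrease $T^\star$. Lemma 7(a) below gives $T_{\mathfrak L}\le T_{\mathfrak B}\le T^\star$.

**Further notation.** Let $D$ be the smallest number for which some $\omega_G\in\Omega$ satisfies

$$\|f\|_\infty^2\le D\|f\|_{\omega_G}^2\qquad\text{for every linear }f.\tag{1}$$

The theorem of Kiefer & Wolfowitz (1960) states that $D=d$ under generative access. We write $\mathrm{kl}$ for the Bernoulli divergence.

## 3 THE EVIDENCE THAT BELLMAN RESIDUALS DISCARD

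We first isolate the mechanism on four feature vectors. We then construct the alternatives used in the lower bounds, and a score that recovers the missing evidence.

### 3.1 Certifying a coin through sure events

Let $u,f_+,f_-$ be linearly independent, and fix $h\in(0,1)$. The learner can sample $f_\pm$ and $x_\pm=(1-h)u+hf_\pm$, but cannot sample $u$. The feature $f_\pm$ always leads to a bad state $\bot_\pm$. The feature $x_\pm$ leads to $\bot_\pm$ with probability $h$, and to a good state otherwise.

Suppose that $\bot_+$ and $\bot_-$ have identical features. A Bellman residual then records only whether the next state is good or bad. At $x_\pm$ this is a coin toss, and $t$ samples determine its bias to accuracy of order $t^{-1/2}$.

However, $x_+-x_-=h(f_+-f_-)$, so every linear kernel $P'$ satisfies

$$P'(\bot_+\mid x_+)=P'(\bot_+\mid x_-)+h\big[P'(\bot_+\mid f_+)-P'(\bot_+\mid f_-)\big].\tag{2}$$

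In the true model, the three probabilities on the right are zero or one, and so is $P(\bot_-\mid x_+)$. Each can be certified to accuracy of order $1/t$. The bias of the coin is therefore certified to the same accuracy. The improvement comes from distinguishing two states that have the same value under every candidate Q-function.

### 3.2 Alternatives that preserve Bellman closure

The next lemma changes the bias of such a coin while keeping the finer labels. Following Sun et al. (2019), call a learner *feature-blind* if it observes a next state only through the features of that state's actions.

**Lemma 2** (Reweighting). *Let $M\in\mathfrak L$ have independent rewards. Suppose its possible next states form two groups $G_0,G_1$, and states in the same group have identical features. Put $p=P(G_1\mid\cdot)$. Let $p'$ be linear, with $p'=p$ wherever $p\in\{0,1\}$ and $0<p'<1$ elsewhere. Obtain $M'$ by replacing $p$ with $p'$, keeping the rewards and the conditional law within each group. Then $M'\in\mathfrak B$, $\mathrm{KL}_x=\mathrm{kl}(p(x),p'(x))$, and*

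$$\mathcal T'Q=r+\gamma V_Q(G_0)+\gamma\big[V_Q(G_1)-V_Q(G_0)\big]p'\qquad\text{for every linear }Q.\tag{3}$$

*Moreover, a feature-blind learner with generative access that is $\delta$-correct on $\mathfrak L$ is also $\delta$-correct on $M'$.*

*Proof.* For linear $Q$, the function $V_Q$ is constant on each group. This gives (3), whose right side is linear. The chain rule gives the divergence.

For the last claim, redirect all transitions into a group to one fixed state of that group. The resulting MDP is linear and satisfies (3), so it has the same optimal Q-function as $M'$. A feature-blind learner receives observations with the same law in both. ∎

### 3.3 From rates to tests

The missing evidence can be recovered with a running likelihood ratio, as in Wasserman et al. (2020). Start phase $j$ just after the $j$-th distinct reward value appears. Within a phase, use the alphabet formed by $\mathcal S$ and the reward values already seen. Let $\widehat M_i$ be the add-one predictor of the observation $O_i$, based on earlier observations of the phase at the same pair $X_i$. Summing over the current phase, define

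$$L_t(M')=\sum_i\log\frac{\widehat M_i(O_i)}{M'_{X_i}(\{O_i\})},\qquad S_t^{\mathfrak C}(Q)=\inf\{L_t(M'):M'\in\mathfrak C,\ Q^\star_{M'}=Q\}.$$

Stop and recommend $\pi$ as soon as some deterministic policy $\pi$ satisfies

$$\inf_{Q:\ \pi\notin\mathrm{Greedy}(Q)}S_t^{\mathfrak C}(Q)>\log\frac{j(j+1)}\delta.\tag{4}$$

The following facts give the characteristic times their operational meaning. They follow from standard arguments, included in Appendix A.2.

**Proposition 3** (Characteristic times and sample complexity). *Let $\mathfrak C\in\{\mathfrak L,\mathfrak B\}$.*

1. *Every family of algorithms that are $\delta$-correct on $\mathfrak C$ satisfies $\liminf_{\delta\downarrow0}\mathbb E_M[\tau]/\log(1/\delta)\ge T_{\mathfrak C}$.*
2. *Rule (4) is $\delta$-correct on $\mathfrak C$. Suppose the rewards of $M$ take finitely many values, and data are collected by independent queries or a stationary policy with full-support allocation $\omega$. Then $\limsup_{\delta\downarrow0}\mathbb E_M[\tau]/\log(1/\delta)\le1/\Gamma_{\mathfrak C}(\omega)$.*

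Full-support allocations approach the optimal rate, since $\Gamma_{\mathfrak C}((1-\zeta)\omega+\zeta\omega')\ge(1-\zeta)\Gamma_{\mathfrak C}(\omega)$.

## 4 THEORY

Our first result identifies the feature polytopes on which the loss is bounded.

**Theorem 4** (Simplex dichotomy). *Fix $\gamma\in(0,1)$ and a $(d-1)$-dimensional polytope $K$ that spans $\mathbb R^d$.*

1. *Suppose $K$ is a simplex. Under generative access, every linear MDP with feature polytope $K$ and independent rewards satisfies $T_{\mathfrak B}\le2T_{\mathfrak L}$.*

2. *Suppose $K$ is not a simplex. There are a feature map with polytope $K$, constants $c,C,\Delta_0>0$, and linear MDPs $M_{\Delta,\eta}$ for $0<\Delta\le\Delta_0$ and $0\le\eta\le1/2$, such that under either form of access*

$$T_{\mathfrak L}\le C\,\frac{\Delta+\eta}{\Delta^2},\qquad T_{\mathfrak B}\ge\frac c{\Delta^2}.$$

*The MDPs in part 2 have a common action set, deterministic rewards in $[-1/2,1/2]$, minimum action gap of order $\Delta$, and transition probabilities at least $\eta/|\mathcal S|$. They mix uniformly over policies, $\Delta$ and $\eta$. Uniformly random actions attain the upper bound.*

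Taking $\eta\le\Delta$ gives the separation between $1/\Delta$ and $1/\Delta^2$, even with strictly positive transitions. The instances satisfy the irreducibility and mixing assumptions of TQS. Thus random actions combined with rule (4) can outperform every residual test by an unbounded factor, however well that test explores.

The next result shows that the loss cannot exceed squaring.

**Theorem 5** (Square law). *Suppose $\|r\|_\infty\le1/2$.*

1. *Under either form of access, $T_{\mathfrak B}\le T^\star\le64H^2\max\{T_{\mathfrak L}^2,D\}$.*
2. *With sign rewards, $T_{\mathfrak B}\le T^\star\le64H^2\max\{T_{\mathfrak L},D\}$.*
3. *Under generative access, $T_{\mathfrak B}\le512\,dH\max\{T_{\mathfrak L}^2,H^3\}$.*

Taken together, these bounds have the correct dependence on all parameters once $T_{\mathfrak L}$ is large.

**Theorem 6** (Worst-case price). *Let $\gamma\ge1/2$, $d\ge6$ and $T\ge2048\,dH^4$. Under generative access, consider all linear MDPs of dimension at most $d$ with $\|r\|_\infty\le1/2$ and $T_{\mathfrak L}\le T$. Up to universal constants,*

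$$\sup T_{\mathfrak B}\asymp H\min\{d,H\}\,T^2,$$

*and deterministic rewards attain this order. Among instances with sign rewards,*

$$\sup T_{\mathfrak B}\asymp H^2\,T.$$

Reward noise therefore removes the squaring but leaves a factor $H^2$. Comparing with Theorem 5, the unweighted score of TQS attains the optimal worst-case order with sign rewards, and with general rewards when $d\ge H$.

All our lower bounds use alternatives from Lemma 2. They therefore also apply to feature-blind learners that are only required to be correct on $\mathfrak L$. Theorem 4 is proved in Appendix B, and Theorems 5 and 6 in Appendix C.

## 5 DISCUSSION AND PERSPECTIVES

Bellman closure and linear dynamics support the same residual tests, but they can have different instance-wise exponents. The difference is carried by observations that are irrelevant to planning. In our examples, merging states with identical features preserves $Q^\star$ and can square the cost of certifying the optimal policy.

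Our results concern finite MDPs and the leading term as $\delta\to0$. The simplex bound and Theorem 6 use generative access, and the square law needs room to perturb the mean rewards. Rule (4) is not claimed to be computationally efficient, and its lower-order terms depend on the number of states. Recovering the same evidence at a cost that depends only on the feature dimension remains open.

## REFERENCES

A. Al Marjani, A. Garivier, and A. Proutiere. Navigating to the best policy in Markov decision processes. *NeurIPS*, 2021.

Anonymous. Deep exploration as sequential testing in Q-function space. Submission to ICLR 2027, 2026.

D. Cheikhi and D. Russo. On the limited representational power of value functions and its links to statistical (in)efficiency. arXiv:2403.07136, 2024.

J. He, H. Zhao, D. Zhou, and Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*, 2023.

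E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

R. Parr, L. Li, G. Taylor, C. Painter-Wakefield, and M. Littman. An analysis of linear models, linear value-function approximation, and feature selection for reinforcement learning. *ICML*, 2008.

M. Plávala. All measurements in a probabilistic theory are compatible if and only if the state space is a simplex. *Physical Review A*, 94, 2016.

W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, and J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. *COLT*, 2019.

J. Taupin, Y. Jedra, and A. Proutiere. Best policy identification in linear MDPs. arXiv:2208.05633, 2022.

S. Tu and B. Recht. The gap between model-based and model-free methods on the linear quadratic regulator: An asymptotic viewpoint. *COLT*, 2019.

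A. Wagenmaker and K. Jamieson. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. *NeurIPS*, 2022.

B. Wang, Y. Yan, and J. Fan. Sample-efficient reinforcement learning for linearly-parameterized MDPs with a generative model. *NeurIPS*, 2021.

L. Wasserman, A. Ramdas, and S. Balakrishnan. Universal inference. *PNAS*, 117, 2020.

L. Yang and M. Wang. Sample-optimal parametric Q-learning using linearly additive features. *ICML*, 2019.

A. Zanette, M. Kochenderfer, and E. Brunskill. Almost horizon-free structure-aware best policy identification with a generative model. *NeurIPS*, 2019.

A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. Learning near optimal policies with low inherent Bellman error. *ICML*, 2020.

Q. Zhao, Q. Di, J. He, H. Zhao, K. Ji, and Q. Gu. Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596, 2026.

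## A PERTURBATIONS AND CHARACTERISTIC TIMES

### A.1 Notation and elementary bounds

Primes denote quantities of another model $M'\in\mathfrak B$. Its optimal Q-function $Q'$ is linear, because $\mathcal T'$ is a contraction that preserves the linear functions. Its mean reward $r'=\mathcal T'0$ is linear too. Write $V'=V_{Q'}$ and

$$\rho=r'-r,\qquad b=Q'-\mathcal TQ'=\rho+\gamma(P'-P)V'.$$

Both $\rho$ and $b$ are linear. We use

$$\frac{(p-p')^2}{2\max\{p,p'\}}\le\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}.\tag{5}$$

The left inequality follows from $\mathrm{kl}(p,p')=\int_p^{p'}\frac{t-p}{t(1-t)}\,dt$. The right one is the chi-square bound.

**Lemma 7** (Perturbation bounds). *For every $x\in\mathcal X$:*

*(a) $|b(x)|\le H\sqrt{2\mathrm{KL}_x}$, and $\|Q'-Q^\star\|_\infty\le H\|b\|_\infty$.*

*(b) If an event has probabilities $p$ and $p'$ under $M_x$ and $M'_x$, then $|p-p'|\le\sqrt{2p\,\mathrm{KL}_x}+2\mathrm{KL}_x$. If $p\in\{0,1\}$, then $|p-p'|\le\mathrm{KL}_x$.*

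*(c) $|\rho(x)|\le\sqrt{2\mathrm{KL}_x}$. If the reward of $M_x$ is deterministic, then $|\rho(x)|\le2\mathrm{KL}_x$.*

*Proof.* The number $b(x)$ is the difference between the means of $R+\gamma V'(S')\in[-H,H]$ under the two models. Pinsker's inequality and the contraction of $\mathcal T$ give (a).

Data processing and (5) give $(p-p')^2\le2\mathrm{KL}_x(p+|p-p'|)$. Solving this inequality gives the first claim of (b). The second follows from $\mathrm{kl}(0,p')\ge p'$, taking complements if $p=1$.

Part (c) follows from Pinsker's inequality and from (b) applied to $\{R\ne r(x)\}$. ∎

### A.2 Proof of Proposition 3

*Lower bound.* Suppose the lower limit $\ell$ is finite, and take a sequence $\delta\downarrow0$ attaining it. Let $N_x$ count the samples at $x$. The event $\{\tau<\infty,\hat\pi=\pi^\star\}$ has probability at least $1-\delta$ under $M$ and at most $\delta$ under any alternative. The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1; Al Marjani et al., 2021) therefore gives

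$$\sum_x\mathbb E_M[N_x]\,\mathrm{KL}_x\ge\mathrm{kl}(1-\delta,\delta)\sim\log(1/\delta).$$

In particular $\mathbb E_M[\tau]\to\infty$. Along a subsequence, $\mathbb E_M[N]/\mathbb E_M[\tau]$ converges to some $\omega$. Along a trajectory, the expected counts violate each flow constraint by at most one, so $\omega\in\Omega$ under either form of access. Hence $\ell\sum_x\omega(x)\mathrm{KL}_x\ge1$ for every alternative, and $\ell\ge T_{\mathfrak C}$.

*Correctness.* Fix $M'\in\mathfrak C$ and a phase $j$. Set $e^{L_t(M')}$ to zero when the phase ends. Under $M'$, this process is a nonnegative supermartingale started at one, because each predictor has total mass one. By Ville's inequality, it exceeds $j(j+1)/\delta$ with probability at most $\delta/(j(j+1))$. An incorrect stop requires such a crossing, and these probabilities sum to $\delta$.

*Duration.* Fix a small $\zeta>0$. Empirical frequencies of a finite irreducible chain concentrate exponentially. Hence, with probability $1-O(t^{-2})$, the last phase starts by time $\sqrt t$, and each count of $(x,o)$ in that phase lies within a factor $1\pm\zeta$ of $t\omega(x)M_x(o)$.

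On an alphabet of size $A$, the add-one predictor gives a sequence of length $n$ at least $(n+1)^{-A}$ times its probability under any i.i.d. law. Let $E$ be the $\omega$-average entropy of the laws $M_x$. Since $-\log M'_x(\{o\})\ge0$, on the preceding event

$$L_t(M')\ge t\big[(1-\zeta)(\Gamma_{\mathfrak C}(\omega)+E)-(1+\zeta)E\big]-O(\log t)$$

uniformly over $\mathrm{Alt}_{\mathfrak C}$. On the same event, models with some $\mathrm{KL}_x=\infty$ have $L_t=\infty$. The number of phases is bounded, so $\mathbb P_M(\tau>t)=O(t^{-2})$ for

$$t\ge\frac{(1+o(1))\log(1/\delta)}{(1-\zeta)\Gamma_{\mathfrak C}(\omega)-2\zeta E}.$$

Sum this tail, then let $\delta\downarrow0$ and $\zeta\downarrow0$. ∎

## B THE SIMPLEX DICHOTOMY

### B.1 Simplices

Let $x_1,\dots,x_d$ be pairs whose features are the vertices of $K$. Let $\lambda_1,\dots,\lambda_d$ be the barycentric coordinates, which are nonnegative linear functions. Given $M'\in\mathrm{Alt}_{\mathfrak B}$, define $M''_x$ as the product of the reward marginal of $M'_x$ and the transition law $\sum_i\lambda_i(x)P'(\cdot\mid x_i)$.

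Then $M''\in\mathfrak L$. The linear function $\mathcal T''Q'$ agrees with $Q'$ at every vertex, hence everywhere. So $M''$ has optimal Q-function $Q'$. Independence of the rewards, data processing and joint convexity of the divergence give

$$\mathrm{KL}(M_x\|M''_x)\le\mathrm{KL}_x+\sum_i\lambda_i(x)\mathrm{KL}_{x_i}.$$

For any allocation $\omega$, let $\bar\omega$ put mass $\sum_x\omega(x)\lambda_i(x)$ on $x_i$. Averaging the last display and minimizing over $M'$ yields $\Gamma_{\mathfrak L}(\omega)\le2\Gamma_{\mathfrak B}((\omega+\bar\omega)/2)$. This proves part 1 of Theorem 4. ∎

### B.2 Construction on any other polytope

In the rest of this appendix, constants depend only on $K$ and $\gamma$, and $\Delta$ is sufficiently small.

The cone of linear forms that are nonnegative on $K$ is generated by the forms defining its facets. By Carathéodory's theorem,

$$\mathbf 1=\ell_1+\dots+\ell_m$$

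for linearly independent forms $\ell_j$, each nonnegative on $K$ and zero on a facet. The vertices of that facet span $\ker\ell_j$.

We now define *high* and *low* states, a form $\mu_s$ for each state $s$, a direction $\xi$ with $\mathbf 1(\xi)=0$, and a form $\psi$ with $\psi(\xi)=1$.

- **Case A: $m<d$.** Choose $\xi\neq0$ in $\bigcap_j\ker\ell_j$, and any $\psi$ with $\psi(\xi)=1$. For each $j$, create one high and one low state, both with $\mu_s=\ell_j/2$.
- **Case B: $m=d$.** The isomorphism $(\ell_1,\dots,\ell_d)$ maps $K$ into the standard simplex. The image misses a vertex, since $K$ is not a simplex. After relabelling, $\max_K\ell_1<1$. Create states $1,\dots,d$ with $\mu_j=\ell_j$, of which only state 1 is high. Set $\psi=\ell_1$, and choose $\xi$ with $\psi(\xi)=1$ and $\mathbf 1(\xi)=0$.

Let $K$ have $N$ vertices, and give every state $N$ actions. At high states, the features are the vertices. At low states, they are $N$ fixed distinct points of the relative interior of $K$, lying on a line with direction $\xi$. Set

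$$P(s\mid x)=(1-\eta)\mu_s(x)+\eta/|\mathcal S|.$$

The probability of moving to a high state is $p=p_0+\alpha\psi$. Here $(p_0,\alpha)=(1/2,0)$ in Case A and $(p_0,\alpha)=(\eta/d,1-\eta)$ in Case B. In both cases, on $K$,

$$p\le1-c_0,\qquad|\psi|\le Cp,\tag{6}$$

for some $c_0>0$.

From a low state, every next state has probability at least some $c_1>0$. Every two-step transition probability is therefore at least $c_0c_1$ under every policy. This gives irreducibility and uniform mixing. It also shows that uniformly random actions have allocation $\omega(x)\ge c_0c_1/N$.

Choose a form $q$ with $q(\xi)=0$ and $\|q\|_\infty\le1/8$ that separates any two features whose difference is not parallel to $\xi$. This excludes finitely many proper subspaces of the forms vanishing at $\xi$. Put $Q_t=q+t\psi$ and

$$\sigma_t=V_{Q_t}(\text{high})-V_{Q_t}(\text{low}).$$

Since $\dim K\ge2$, the form $q$ is not constant on $K$. Its maximum is therefore not attained in the relative interior, and $\sigma_0>0$. The map $t\mapsto\sigma_t$ is Lipschitz.

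Finally, use the deterministic linear reward $r=Q_\Delta-\gamma PV_{Q_\Delta}$. Then $\|r\|_\infty\le1/2$ and $Q^\star=Q_\Delta$.

By the choice of $q$, there is $\epsilon_0>0$ such that all linear $Q$ with

$$\|Q-q\|_\infty\le\epsilon_0\quad\text{and}\quad Q(\xi)>0\tag{7}$$

order the features strictly and in the same way. They share one greedy policy, which is $\pi^\star$. The minimum gap is of order $\Delta$. Conversely, if $Q(\xi)<0$, then $\pi^\star$ is not greedy for $Q$ at the low states.

### B.3 Linear alternatives are expensive

Let $M'\in\mathrm{Alt}_{\mathfrak L}$, and put $\kappa=\max_x\mathrm{KL}_x$ and $\epsilon=\kappa+\sqrt{\eta\kappa}$. Lemma 7(c) gives $\rho=O(\epsilon)$ as a linear form.

Consider the form $F_s=P'(s\mid\cdot)-P(s\mid\cdot)$. At a vertex where $\mu_s$ vanishes, $P(s\mid\cdot)\le\eta$, so Lemma 7(b) gives $|F_s|\le2\epsilon$. These vertices span $\ker\mu_s$. Hence

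$$F_s=t_s\mu_s+O(\epsilon)$$

for some scalar $t_s$.

In Case A, $\mu_s(\xi)=P(s\mid\xi)=0$ for every $s$. Thus $r(\xi)=Q^\star(\xi)=\Delta$, and

$$Q'(\xi)=r'(\xi)+\gamma\sum_sF_s(\xi)V'(s)=\Delta+O(\epsilon).$$

In Case B, $\sum_sF_s=0$ and the forms $\mu_s$ are independent, so $t_s=O(\epsilon)$ for every $s$. It follows that $b=O(\epsilon)$. Lemma 7(a) again gives $Q'(\xi)=\Delta+O(\epsilon)$.

Lemma 7(a) also gives $\|Q'-q\|_\infty\le H^2\sqrt{2\kappa}+O(\Delta)$. Since $Q'$ must violate (7), either $\kappa\ge c$ or $\kappa+\sqrt{\eta\kappa}\ge c\Delta$. In both cases $\kappa\ge c'\Delta^2/(\Delta+\eta)$. Uniformly random actions give every pair a constant weight, which proves the upper bound on $T_{\mathfrak L}$.

### B.4 A Bellman-closed alternative is cheap

Define $\alpha'$ by

$$\gamma(\sigma_{-\Delta}\alpha'-\sigma_\Delta\alpha)=-2\Delta,$$

and put $p'=p_0+\alpha'\psi$. Then $\alpha'-\alpha=O(\Delta)$, so (6) gives $|p'-p|\le C\Delta p$. Lemma 2 applies to the high and low groups. By (5) and (6), the resulting $M'\in\mathfrak B$ has $\mathrm{KL}_x\le C\Delta^2$ for every $x$.

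Up to additive constants, (3) and the definition of $r$ give

$$\mathcal T'Q_{-\Delta}=Q_\Delta+\gamma(\sigma_{-\Delta}\alpha'-\sigma_\Delta\alpha)\psi=Q_{-\Delta}.$$

Therefore $Q'$ differs from $Q_{-\Delta}$ by a constant, and $Q'(\xi)=-\Delta<0$. So $M'\in\mathrm{Alt}_{\mathfrak B}$, and $\Gamma_{\mathfrak B}(\omega)\le C\Delta^2$ for every allocation. This completes the proof of Theorem 4. ∎

## C THE SQUARE LAW AND ITS SHARPNESS

### C.1 Perturbing rewards

We prove parts 1 and 2 of Theorem 5. We may assume $T^\star>64H^2D$. Fix $\omega\in\Omega$ and a number $\Gamma>\Gamma^\star$ with $64H^2D\Gamma\le1$.

Apply the definition of $\Gamma^\star$ to $(\omega+\omega_G)/2$. There is a linear $Q$, for which $\pi^\star$ is not greedy, whose residual $e=\mathcal TQ-Q$ satisfies

$$\|e\|_\omega^2+\|e\|_{\omega_G}^2\le4H^2\Gamma.$$

By (1), $\|e\|_\infty\le1/4$. Any MDP with kernel $P$ and mean reward $r-e$ is linear and has optimal Q-function $Q$.

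For part 1, replace the reward at $x$ by $r(x)-\frac12\operatorname{sign}e(x)\in[-1,1]$, independently with probability $2|e(x)|$. The new mean is $r-e$. Since $M'_x\ge(1-2|e(x)|)M_x$,

$$\mathrm{KL}_x\le-\log(1-2|e(x)|)\le4|e(x)|.$$

Hence $\Gamma_{\mathfrak L}(\omega)\le4\|e\|_\omega\le8H\sqrt\Gamma$.

For part 2, use sign rewards with mean $r-e\in[-3/4,3/4]$. By (5), $\mathrm{KL}_x\le3e(x)^2$, so $\Gamma_{\mathfrak L}(\omega)\le12H^2\Gamma$.

In each case, maximize over $\omega$ and let $\Gamma\downarrow\Gamma^\star$. ∎

### C.2 Perturbing rewards and transitions

We prove part 3 of Theorem 5. For linear $Q$, measure the room above and below the mean Bellman target by

$$U_Q^+=1+\gamma\max V_Q-\mathcal TQ,\qquad U_Q^-=\mathcal TQ+1-\gamma\min V_Q.$$

Both functions are linear and at least $1/2$. Put $W_Q=\min\{U_Q^+,U_Q^-\}$ and $W=W_{Q^\star}$. Then $|W_Q-W|\le2\|Q-Q^\star\|_\infty$.

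Let $\omega_1$ and $\omega_2$ be Kiefer–Wolfowitz designs for $\phi$ and $\phi/\sqrt W$. We may assume $T_{\mathfrak B}>256dH^4$. Fix $\Gamma>1/T_{\mathfrak B}$ with $256dH^4\Gamma\le1$. Applying the definition of $T_{\mathfrak B}$ to $(\omega_1+\omega_2)/2$ gives $M'\in\mathrm{Alt}_{\mathfrak B}$ with $\sum_x\omega_i(x)\mathrm{KL}_x\le2\Gamma$ for $i=1,2$.

The first design and Lemma 7(a) give $\|b\|_\infty\le2H\sqrt{d\Gamma}\le1/(8H)$ and $\|Q'-Q^\star\|_\infty\le1/8$. Consequently,

$$W_{Q'}\ge W/2,\qquad W_{Q'}+|b|\le2W.$$

The target $Z=R+\gamma V'(S')$ lies in $[z,z+B]$, where $z=-1+\gamma\min V'$ and $B=U_{Q'}^++U_{Q'}^-\le2H$ is constant. Given the observation, toss a coin with heads probability $(Z-z)/B$. Heads has probability $U_{Q'}^-/B$ under $M$ and $(U_{Q'}^-+b)/B$ under $M'$. Applying data processing and (5) to both heads and tails gives

$$b(x)^2\le2B\big(W_{Q'}(x)+|b(x)|\big)\mathrm{KL}_x\le8H\,W(x)\,\mathrm{KL}_x.$$

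The second design now yields $\max_x b(x)^2/W(x)\le16dH\Gamma$. Since $W_{Q'}^2\ge W^2/4\ge W/8$,

$$|b|\le\epsilon W_{Q'},\qquad\epsilon:=\sqrt{128dH\Gamma}\le1/\sqrt2.$$

Thus $\lambda=(U_{Q'}^-+b/\epsilon)/B$ is linear and takes values in $[0,1]$.

Let $s_+$ maximize and $s_-$ minimize $V'$, and set

$$M''_x=(1-\epsilon)M_x+\epsilon\big[\lambda(x)\delta_{(1,s_+)}+(1-\lambda(x))\delta_{(-1,s_-)}\big].$$

This MDP is linear. The mean of $Z$ under the bracket is $z+B\lambda=\mathcal TQ'+b/\epsilon$, so $\mathcal T''Q'=\mathcal TQ'+b=Q'$. Its divergence at every pair is at most $-\log(1-\epsilon)\le2\epsilon$. Hence $M''\in\mathrm{Alt}_{\mathfrak L}$ and $T_{\mathfrak L}^{-2}\le512dH\Gamma$. Let $\Gamma\downarrow1/T_{\mathfrak B}$. ∎

### C.3 Instances attaining the bounds

The upper bounds of Theorem 6 follow from Theorem 5. For the lower bounds, we combine $n$ copies of the coin in §3.1 that share the features $f_\pm$. Fix $h\in[1/H,1/2]$, a power of two $n\le1/h$, and $0<\Delta\le1/8$.

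**Construction.** Use the basis $g_\top,g_\bot,u,f_+,f_-,v_1,\dots,v_n$ of $\mathbb R^{n+5}$. Define $P$ and $r$ linearly by the following table.

| | $g_\top$ | $g_\bot$ | $u$ | $f_\pm$ | $v_k$ |
|---|---|---|---|---|---|
| $P$ | $\delta_\top$ | $\delta_{\bot_+}$ | $\delta_\top$ | $\delta_{\bot_\pm}$ | $0$ |
| $r$ | $1/2$ | $-1/2$ | $0$ | $\Delta$ | $0$ |

Rewards are either deterministic or sign rewards with these means. The states $\top,\bot_+,\bot_-$ have one action each, with features $g_\top,g_\bot,g_\bot$.

Let $(w_{ik})$ be an $n\times n$ Hadamard matrix, and put $w_i=\sum_kw_{ik}v_k$ and $o=(u+f_+)/2$. Add a one-action state for each of the features

$$f_\pm,\qquad x_k^\pm=(1-h)u+hf_\pm+v_k,\qquad o\pm w_i.$$

Write $p=P(\{\bot_+,\bot_-\}\mid\cdot)$ and $\Psi x=p(x)g_\bot+(1-p(x))g_\top$. Then $PV_Q(x)=Q(\Psi x)$ for every linear $Q$. For each $k$, add a state with two actions, whose features are

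$$a_k=\frac{f_++\gamma\Psi x_k^+}{1+\gamma},\qquad\bar a_k=\frac{x_k^++\gamma\Psi f_+}{1+\gamma}.$$

The features span $\mathbb R^{n+5}$, and each has a valid transition law.

For linear $Q$ and $b=Q-\mathcal TQ$, we have $Q(x)-\gamma Q(\Psi x)=r(x)+b(x)$. Therefore

$$(1+\gamma)\big[Q(a_k)-Q(\bar a_k)\big]=(1-h)\Delta+b(f_+)-b(x_k^+).\tag{8}$$

At $Q^\star$ we have $b=0$, so the unique optimal policy selects every $a_k$.

The optimal values of $\top$ and $\bot_\pm$ are $H/2$ and $-H/2$. Every other pair has $|r|\le3/8$, and hence

$$|Q^\star|\le3/8+\gamma H/2=H/2-1/8.\tag{9}$$

**Bellman-closed alternatives.** Let $y_k$ be the coordinate along $v_k$, and put $\beta=2\Delta/H\le h/4$. Apply Lemma 2 with $p'=p-\beta y_k$ to obtain $M^k$. The values of $\top$ and $\bot_\pm$ do not change, so $b=\gamma\beta Hy_k=2\gamma\Delta y_k$. Since $2\gamma\ge1$, (8) is negative, and $M^k\in\mathrm{Alt}_{\mathfrak B}$.

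The coordinate $y_k$ is nonzero at only three kinds of pairs, and $|y_k|\le1$ at each of them. Inequality (5) bounds the divergence as follows.

- At $x_k^\pm$, we have $p=h$, and the divergence is at most $3\beta^2/h$.
- At $o\pm w_i$, we have $p=1/2$, and it is at most $5\beta^2$.
- At $\bar a_k$, we have $p\in[1/3,3/4]$ and $p'\in[5/24,3/4]$, and it is at most $7\beta^2$.

Only pairs of the second kind are affected by more than one $k$. Since $n\le1/h$, we obtain $\sum_k\mathrm{KL}(M_x\|M_x^k)\le5\beta^2/h$ at every pair. Averaging over $k$ gives

$$T_{\mathfrak B}\ge\frac{nhH^2}{20\Delta^2}.\tag{10}$$

**Linear alternatives.** Let $\omega$ be the equal mixture of four allocations: the point masses at $f_+$ and $f_-$, the uniform law on the pairs $o\pm w_i$, and $\omega_G$. For $M'\in\mathrm{Alt}_{\mathfrak L}$, put $\kappa=4\sum_x\omega(x)\mathrm{KL}_x$. Each of the four average divergences is then at most $\kappa$. Suppose that

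$$\kappa\le\frac1{512(n+5)H^4}.\tag{11}$$

By (1) and Lemma 7(a), $\|Q'-Q^\star\|_\infty\le1/16$. By (9), $\top$ still maximizes $V'$, and $\bot_\pm$ still minimize it. Since $f_+$ leads to a minimizer under $M$,

$$b(f_+)\ge\rho(f_+).$$

Identity (2) holds for $x_k^\pm$. With Lemma 7(b) and $P'(\bot_+\mid x_k^-)\ge0$, it gives $P'(\bot_+\mid x_k^+)\ge h(1-2\kappa)$ for every $k$. The range of $V'$ has length at most $2H$, so

$$b(x_k^+)\le\rho(x_k^+)+4hH\kappa.$$

Set $\epsilon=2\kappa$ for deterministic rewards and $\epsilon=\sqrt{2\kappa}$ for sign rewards. By Lemma 7(c) and Jensen's inequality, both $|\rho(f_+)|$ and the average of $|\rho(o\pm w_i)|$ are at most $\epsilon$. The identities

$$o=\frac1{2n}\sum_{i}\sum_{j=\pm1}(o+jw_i),\qquad v_k=\frac1{2n}\sum_i\sum_{j=\pm1}jw_{ik}(o+jw_i)$$

give $|\rho(o)|\le\epsilon$ and $|\rho(v_k)|\le\epsilon$. Since $x_k^+-f_+=2(1-h)(o-f_+)+v_k$, we get $\rho(x_k^+)-\rho(f_+)\le5\epsilon$.

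Because $M'$ is an alternative, (8) is negative at $Q'$ for some $k$. Thus (11) implies

$$\Delta/2<5\epsilon+4hH\kappa.\tag{12}$$

**Choice of parameters.** For deterministic rewards, take $h=1/H$ and $\Delta=112/T$. Let $n$ be the largest power of two not exceeding $\min\{d-5,H\}$, so that $n\ge\min\{d,H\}/12$. Inequality (12) gives $\kappa>\Delta/28$. Hence

$$T_{\mathfrak L}\le\max\{2048dH^4,\,112/\Delta\}=T,$$

while (10) gives $T_{\mathfrak B}\ge cH\min\{d,H\}T^2$ for a universal $c>0$.

For sign rewards, take $h=1/2$, $n=1$ and $\Delta=32/\sqrt T$. Under (11), the right side of (12) is at most $8\sqrt\kappa$, so $\kappa>\Delta^2/256$. Hence

$$T_{\mathfrak L}\le\max\{2048dH^4,\,1024/\Delta^2\}=T,$$

while (10) gives $T_{\mathfrak B}\ge cH^2T$.

In both cases $T\ge2048dH^4$ ensures $\Delta\le1/8$. This proves Theorem 6. ∎
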